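\documentclass[journal,onecolumn,12pt]{IEEEtran}
\usepackage{cite}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}

\newcommand{\F}{\mathbb{F}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\floor}[1]{\lfloor #1 \rfloor}
\newcommand{\ip}[2]{\langle #1, #2 \rangle}

\begin{document}

\title{A Short Proof for Two-terminal Erasure Source-Broadcast with One-sided Feedback}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
An equiprobable binary source is sent over a memoryless erasure broadcast channel to two users, each of whom must recover a prescribed fraction of it. Tan, Mahdaviani and Khisti showed that the point-to-point bound on the overall latency is achievable when only the stronger user's erasures are reported, causally, to the transmitter and the other user. Their proof uses a four-phase code, twelve parameter regions, and a second code from earlier work. We give a short self-contained proof in which one encoding rule and one formula for its parameters cover all demands and all correlations between the two channels. A brief further argument shows that, in the same model, each user can finish at his own point-to-point optimal latency.
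\end{abstract}

\section{Introduction}
\label{sec:intro}

Acknowledgments allow a broadcaster to make one transmission useful to several receivers, and they enlarge the capacity region of the erasure broadcast channel~\cite{GT09,GGT13}. In the \emph{source-broadcast} problem, the receivers want parts of one common source. User~$i$, whose erasure rate is $\epsilon_i$, is content with any fraction $1-d_i$ of its symbols. Even if he were alone, he would need $(1-d_i)/(1-\epsilon_i)$ channel uses per source symbol. The question is whether serving two users takes longer than serving the slower of them.

The problem without feedback was studied in~\cite{TLKS16}. Tan, Mahdaviani and Khisti~\cite{TMK21} showed that no extra time is needed if both users give feedback and, as their main result, that feedback from the stronger user is already enough. Their code for the latter case sends the whole source uncoded and then runs three more phases. Its parameters are chosen by dividing the demands into twelve regions, three of which are handed to the code of~\cite{TLKS16}. We know of no other proof. One-sided feedback has also been studied for private messages~\cite{HY17,LWV21}, where it achieves the same capacity region as feedback from both users (see also~\cite{VLW20,VLWL21}).

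In this paper, we prove the main result of~\cite{TMK21} with a single encoding rule. Take two disjoint blocks of the $N$ source symbols, of sizes $\alpha N$ and $\beta N$. In every slot, send a random linear combination of the first block plus one symbol of the second, and move to the next such symbol when the stronger user acknowledges. The stronger user then faces $(\alpha+\beta)N$ unknowns. The weaker user faces only $(\alpha+\rho\beta)N$, where $\rho$ is the probability that he overhears a repeated symbol. We choose $\alpha$ and $\beta$ to make these counts as large as the two channels and the source allow. This is a pair of linear equations, and its solution is always nonnegative.

The ingredients are not new. The sum of a repeated symbol and a random linear combination is the signal of Phase~II in~\cite{TMK21}, the constant $\rho$ appears in Lemma~1 there, and similar signals are used for channel coding in~\cite{LWV21,VLWL21}. Our contribution is the observation that this signal solves the whole problem once the uncoded phase is dropped and the easier demand is raised as far as it can go. No side information then has to be tracked, and neither the case analysis nor the code of~\cite{TLKS16} is needed. We also show that the two \emph{individual} optimal latencies are achievable together with one-sided feedback, a point left undecided in~\cite{TMK21}. None of the cited results is used in our proofs.

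\section{System Model}
\label{sec:model}

We use the model of~\cite{TMK21} and write $[m]=\{1,\dots,m\}$. The source $S^N=(S(1),\dots,S(N))$ is uniform on $\F_2^N$. In slot $t$ the transmitter sends a bit $X(t)$. User $i\in\{1,2\}$ observes $Y_i(t)=X(t)$ if $Z_i(t)=0$, and the erasure symbol $Y_i(t)=\star$ if $Z_i(t)=1$. The pairs $(Z_1(t),Z_2(t))$, $t=1,2,\dots$, are i.i.d.\ and independent of the source, with
\[
  \Pr(Z_i=1)=\epsilon_i, \qquad \Pr(Z_1=Z_2=1)=\epsilon_{12}.
\]
We assume $0<\epsilon_1<\epsilon_2<1$, so that user~1 is the stronger user. The joint law is otherwise arbitrary. Let $p_i=1-\epsilon_i$, and let $R_i$ be the number of slots in $[W]$ that user~$i$ receives, where $W$ is the length of the code.

\begin{definition}
\label{def:code}
An $(N,W,d_1,d_2)$ code with \emph{universal feedback} has deterministic encoders $X(t)=f_t(S^N,Z_1^{t-1},Z_2^{t-1})$, $t\in[W]$, and decoders $\hat S_i^N=g_i(Y_i^W,Z_1^W,Z_2^W)$ such that, for $i\in\{1,2\}$,
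\begin{enumerate}
  \item $\hat S_i(\ell)\in\{S(\ell),\star\}$ always holds for every $\ell\in[N]$, and
  \item the expected number of $\ell$ with $\hat S_i(\ell)=\star$ is at most $Nd_i$.
\end{enumerate}
\end{definition}

\begin{definition}
\label{def:achievable}
For $d_1,d_2\in[0,1]$, a latency $w\ge0$ is \emph{$(d_1,d_2)$-achievable} if an $(N,\floor{wN},d_1+\delta,d_2+\delta)$ code exists for every $\delta>0$ and all sufficiently large $N$.
\end{definition}

The point-to-point latencies and their maximum are
\begin{equation}
\label{eq:wstar}
  w_i^*=\frac{1-d_i}{p_i}, \qquad w^+=\max\{w_1^*,w_2^*\}.
\end{equation}

\section{Source-broadcast with Universal Feedback}
\label{sec:universal}

For completeness, we recall two known facts. The first is Shannon's bound: user~$i$ cannot be served at a latency below $w_i^*$. Condition on both erasure sequences. If an output $y$ leads user~$i$ to declare $m(y)$ source symbols, then $y$ has probability at most $2^{-m(y)}$, because those symbols must be correct. The mean of $m$ is therefore at most the entropy of the output, which is at most $R_i$. Averaging over the erasures gives $N(1-d_i)\le Wp_i$ for every $(N,W,d_1,d_2)$ code. Hence no latency below $w^+$ is achievable.

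The second is that universal feedback attains this bound for both users by the following rule~\cite{TMK21}. While there is a symbol that both users lack, send the first such symbol. Afterwards, send the sum of the first missing symbols of those users who still lack one. Each user knows the other's summand, so every reception gives him a new symbol until he has them all. After $W$ slots, user~$i$ thus holds $\min\{N,R_i\}$ symbols, and the law of large numbers gives the latency $w_i^*$.

\section{Source-broadcast with One-sided Feedback}
\label{sec:one_sided}

We now remove the weaker user's feedback and show that the bound is still attained.

\subsection{Problem Formulation}

A code with \emph{one-sided feedback} is a code as in Definition~\ref{def:code} whose encoders and decoders have the form
\[
  X(t)=f_t(S^N,Z_1^{t-1}), \qquad \hat S_i^N=g_i(Y_i^W,Z_1^W).
\]
As in~\cite{TMK21}, the weaker user hears the stronger user's feedback. Achievability is defined by Definition~\ref{def:achievable}.

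\begin{theorem}[Tan, Mahdaviani and Khisti~\cite{TMK21}]
\label{thm:main}
For all $d_1,d_2\in[0,1]$, the least $(d_1,d_2)$-achievable latency with one-sided feedback is $w^+$.
\end{theorem}

The lower bound of Section~\ref{sec:universal} applies to these codes. The next two subsections prove achievability.

\subsection{Coding Scheme}
\label{sec:scheme}

Fix $w>0$ and $\alpha,\beta\ge0$ with $\alpha+\beta\le1$. Put $W=\floor{wN}$, $k=\floor{\alpha N}$ and $n=\floor{\beta N}$. Let $U=(S(1),\dots,S(k))$, let $V_j=S(k+j)$ for $j\in[n]$, and let $V_j=0$ for $j>n$.

Divide the slots $t=1,2,\dots$ into \emph{rounds}, ending a round at each slot that user~1 receives. Slot $t$ lies in round $J(t)=1+|\{s<t: Z_1(s)=0\}|$, a number known to all parties. For $t\in[W]$, the transmitter sends
\begin{equation}
\label{eq:code}
  \boxed{\,X(t)=\ip{G_t}{U}\oplus V_{J(t)}\,}
\end{equation}
where the vectors $G_t\in\F_2^k$ are part of the code. For now we draw them uniformly, independently of each other and of the source and the channel. They are fixed at the end of the proof.

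Each received symbol is a known linear equation in $S^N$. A user declares the source symbols that his equations determine and puts $\star$ elsewhere, so he is never wrong.

\subsubsection{Repetition Coding}

Say that a user \emph{hears} a round if at least one of its slots is not erased for him. Let $M_i$ be the number of rounds among the first $n$ that user~$i$ hears. We define it from the infinite erasure sequence, whether or not these rounds end by time $W$.

User~1 hears every round. For user~2, consider the first slot of a round that is not erased for both users. If user~2 receives it, he hears the round. If not, user~1 receives it, and the round ends unheard. User~2 therefore hears the round with probability
\begin{equation}
\label{eq:rho}
  \rho=\frac{p_2}{1-\epsilon_{12}}\le\frac{p_2}{p_1}<1,
\end{equation}
where we used $\epsilon_{12}\le\epsilon_1<\epsilon_2$. The erasure patterns of successive rounds are i.i.d., since the channel is memoryless. With $\rho_1=1$ and $\rho_2=\rho$, we have shown the following.

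\begin{lemma}
\label{lem:rounds}
$M_i$ is binomial with parameters $n$ and $\rho_i$.
\end{lemma}

\subsubsection{Inner Bound}

We use the standard estimate
\begin{equation}
\label{eq:rank}
  \Pr\bigl(m\text{ independent uniform vectors do not span }\F_2^k\bigr)\le 2^{k-m},
\end{equation}
which holds because each nonzero vector is orthogonal to all $m$ of them with probability $2^{-m}$.

Condition on erasure sequences with $R_1\ge n$, so that the first $n$ rounds end by time $W$. In each of the $M_i$ rounds among them that user~$i$ hears, set aside his first received symbol $X(s)$, and add it to every other symbol $X(t)$ that he receives in that round. The repeated symbol cancels:
\[
  X(t)\oplus X(s)=\ip{G_t\oplus G_s}{U}.
\]
Symbols received after round $n$ already have the form $\ip{G_t}{U}$. In all, user~$i$ has $R_i-M_i$ equations in $U$ alone. Given the vectors $G_s$ of the slots set aside, their coefficient vectors are independent and uniform, since each contains its own $G_t$. By~\eqref{eq:rank}, they determine $U$ except with probability at most $2^{-(R_i-k-M_i)}$. Once $U$ is known, each symbol set aside reveals its $V_j$.

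By Lemma~\ref{lem:rounds} and the law of large numbers, we have in probability
\begin{equation}
\label{eq:lln}
  \frac{k+M_i}{N}\to\alpha+\rho_i\beta, \qquad \frac{R_i}{N}\to wp_i .
\end{equation}
If the first limit is smaller than the second for both users, then $R_i-k-M_i\to\infty$ in probability. Since $M_1=n$, the condition $R_1\ge n$ then also holds with probability tending to one. This proves the inner bound.

\begin{lemma}
\label{lem:inner}
Suppose that $\alpha+\rho_i\beta<wp_i$ for both $i=1$ and $i=2$. With probability tending to one, each user~$i$ recovers $U$ and every $V_j$, $j\in[n]$, whose round he hears. These are $k+M_i$ source symbols.
\end{lemma}

\subsection{Minmax Latency Optimality}
\label{sec:optimality}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Let $w=w^+$. If $w=0$, nothing needs to be sent, so assume $w>0$. We aim at the largest fractions that latency $w$ permits,
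\[
  r_i=\min\{1,wp_i\}.
\]
By~\eqref{eq:rho} we have $\rho<1$ and $\rho p_1\le p_2\le p_1$, and hence $\rho r_1\le r_2\le r_1$. For $\delta\in(0,1)$, the numbers
\begin{equation}
\label{eq:parameters}
  \alpha=(1-\delta)\,\frac{r_2-\rho r_1}{1-\rho}, \qquad
  \beta=(1-\delta)\,\frac{r_1-r_2}{1-\rho}
\end{equation}
are therefore nonnegative, and they satisfy
\begin{equation}
\label{eq:match}
  \alpha+\beta=(1-\delta)r_1, \qquad \alpha+\rho\beta=(1-\delta)r_2 .
\end{equation}
Thus $\alpha+\beta\le1$, and Lemma~\ref{lem:inner} applies.

Let $\mathcal{B}$ be the event that some user~$i$ is left with more than $(d_i+2\delta)N$ erased source symbols. Since $r_i\ge1-d_i$, Lemma~\ref{lem:inner}, \eqref{eq:lln} and~\eqref{eq:match} give $\Pr(\mathcal{B})\to0$. For every large $N$, some fixed choice of $G_1,\dots,G_W$ then has $\Pr(\mathcal{B}\mid G_1,\dots,G_W)\le\delta$. This choice is a deterministic $(N,\floor{wN},d_1+3\delta,d_2+3\delta)$ code, and $\delta$ is arbitrary.
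\end{proof}

For example, take independent erasures with $\epsilon_1=1/2$ and $\epsilon_2=2/3$, and let $d_1=0$ and $d_2=1/3$. Then $w_1^*=w_2^*=2$ and $\rho=1/2$. As $\delta\to0$, one third of the source is coded and two thirds are repeated. User~1 recovers both parts, while user~2 recovers the coded part and half of the repeated part.

\begin{remark}
The conditions of Lemma~\ref{lem:inner} also occur in channel coding. Up to closure, they describe the capacity region for a common message of rate $\alpha/w$ and a private message of rate $\beta/w$ for user~1 when \emph{both} users give feedback~\cite[Thm.~3.1]{VLW19}. That theorem promises user~2 only the common message. Here it is essential that he also recovers a fraction $\rho$ of the private symbols.
\end{remark}

\begin{remark}
The proof works over any finite field $\F_q$, with $q$ in place of $2$ and subtraction in the cancellation step. Any other finite alphabet shared by the source and the channel can be identified with a product of fields and coded coordinate by coordinate, because the positions named in Lemma~\ref{lem:inner} depend only on the erasures.
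\end{remark}

\subsection{Individual Latency Optimality}
\label{sec:individual}

The hybrid code of~\cite{TMK21} serves user~1 at latency $w_1^*$, but it may serve user~2 later than $w_2^*$. We can meet both deadlines by stopping~\eqref{eq:code} at the earlier one and then serving the remaining user with random linear combinations, in the manner of Slepian--Wolf coding~\cite{SW73}.

\begin{theorem}
\label{thm:individual}
For all $d_1,d_2\in[0,1]$, the latency $w^+$ is $(d_1,d_2)$-achievable by codes with one-sided feedback in which each user~$i$ decodes from the first $\floor{w_i^*N}$ slots only.
\end{theorem}

\begin{proof}
By Theorem~\ref{thm:main}, we may assume that $w=\min\{w_1^*,w_2^*\}$ is less than $w^+$. For this $w$ we have $r_1=wp_1$ and $r_2=wp_2$. In the first $\floor{wN}$ slots, use~\eqref{eq:code} with the parameters~\eqref{eq:parameters}. (If $w=0$, this stage is empty and $\alpha=\beta=0$.) By Lemma~\ref{lem:inner} and~\eqref{eq:match}, the user with the earlier deadline asymptotically obtains $1-\delta$ times his demand.

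Let $i$ be the other user, and let $K\subseteq[N]$ consist of his $k+M_i$ positions in Lemma~\ref{lem:inner}. For each $x\in[0,1]$, the law of large numbers gives
\[
  \frac1N\,\bigl|\{\ell\le xN : \ell\in[N]\setminus K\}\bigr|\to u(x)
\]
in probability. Here $u$ is the continuous function with $u(0)=0$ and slopes $0$, $1-\rho_i$ and $1$ on $[0,\alpha]$, $[\alpha,\alpha+\beta]$ and $[\alpha+\beta,1]$. Since $u(1)=1-(1-\delta)wp_i$ and $w^+p_i=1-d_i\le1$, there is an $x$ with
\[
  u(x)=(1-\delta)(w^+-w)p_i .
\]
In the remaining slots, up to $\floor{w^+N}$, send independent uniform linear combinations of the first $\floor{xN}$ source symbols. The number that user~$i$ receives, divided by $N$, tends in probability to $(w^+-w)p_i>u(x)$. He subtracts the symbols with positions in $K$. Given the erasures, \eqref{eq:rank} applies to the remaining unknowns, so he recovers them with probability tending to one. The two stages together give him the asymptotic fraction
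\[
  (1-\delta)wp_i+u(x)=(1-\delta)(1-d_i).
\]
Finally, fix the coefficients of both stages as in the proof of Theorem~\ref{thm:main}.
\end{proof}

\section{Conclusion}
\label{sec:conclusion}

We have reproved the one-sided feedback theorem of~\cite{TMK21} with the single rule~\eqref{eq:code}. One choice of parameters suffices because the ratio $r_2/r_1$ of the two targets always lies between $\rho$, the ratio delivered by repetition, and $1$, the ratio delivered by random linear coding. A second stage lets both users finish at their own point-to-point latencies. For two users with demands known in advance, feedback from the weaker user therefore does not improve either asymptotic latency, provided that he hears the stronger user's feedback. It does allow the symbol-by-symbol decoding of Section~\ref{sec:universal}, which our one-sided codes do not provide.

\end{document}
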